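# Joint prediction needs fewer labels than learning: minimax efficiency of transductive conformal prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive predictor uses $m$ labeled samples to output a set of label vectors for $n$ test inputs. The logarithm of the set size, per test point, is asymptotically at least the conditional entropy. Thresholding a learned model attains this limit up to the Kullback–Leibler error of the model. We determine how much of that penalty is necessary. For $\beta$-Hölder class probabilities in dimension $d$, with coverage required under every distribution, the minimax excess of the median efficiency rate over the entropy is of order
$$\min(m,n)^{-1/2}+\min(m+n,\,m^{3/2})^{-2\beta/(2\beta+d)}.$$
Test inputs thus count as labeled samples until there are $m^{3/2}$ of them. No predictor that thresholds a product of per-sample scores obtains this gain. For large input alphabets we find the exact optimal rate, which is the largest entropy compatible with finitely many moments. This rate can equal the conditional entropy even when no classifier beats chance.

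## 1 Introduction

Many decisions concern a whole batch, such as accepting a shipment or releasing an automatically annotated dataset. Labels are expensive, so the batch is often much larger than the labeled sample. *Transductive conformal prediction* (Vovk, 2013) returns a set of label vectors that contains the true vector with probability at least $1-\alpha$, whatever the data distribution.

Behboodi et al. (2025) asked how small such sets can be and how to construct them. They proved that the growth rate is at least $H(Y|X)$ and that an oracle knowing $P(Y|X)$ attains it. In the absence of an oracle, they proposed to learn a model $Q$ and threshold the product of its probabilities. Their guarantee then increases by the divergence of $Q$ from $P$. Their lower bound does not involve the number of labeled samples, so it does not show whether this penalty is necessary. They list the statistical trade-offs of transductive inference as future work.

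This paper determines the dependence on the labeled sample. There are four contributions.

- We find the **minimax efficiency** over Hölder classes, up to constants, for all large $m$ and $n$ and for every smoothness and dimension. The effective sample size is $\min(m+n,m^{3/2})$.
- We prove a **converse for product rules**, a class that includes Bonferroni predictors and the method of Behboodi et al. Their effective sample size is $m$, even if they are trained with the test inputs.
- We find the **exact efficiency rate** when the input alphabet is polynomially larger than the labeled sample. Here product rules can be suboptimal in the leading term.
- We give an **optimal predictor** with finite-sample coverage under exchangeability. Testing membership in its set is a convex program.

A joint set does not have to commit to one model. It can contain every label vector that some smooth model explains well, and the cost of allowing many models is shared among the $n$ test points. The labels are needed only to certify how well the best model fits. That takes fewer labels than finding the model.

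## 2 Transductive Predictors

**Notation.** Logarithms are natural. Samples are $Z_i=(X_i,Y_i)$ with labels in $\mathcal Y=\{1,\dots,M\}$, where $M\ge2$. The labeled sample is $Z_1^m$. The test inputs and labels are $\mathbf X=X_{m+1}^{m+n}$ and $\mathbf Y=Y_{m+1}^{m+n}$. We write $h(p)$ for the entropy of a probability vector, $H(P)=\mathbb E\,h(P(\cdot|X))$ for the conditional entropy, and $\mathbf 1_y$ for the $y$th unit vector of $\mathbb R^M$. Positive constants $c,C$ may change from line to line. They do not depend on $m$, $n$ or the distribution within its class.

**Validity.** A predictor is a possibly randomized map $\Gamma=\Gamma(Z_1^m,\mathbf X)\subseteq\mathcal Y^n$. It is *valid* if
$$\mathbb P(\mathbf Y\notin\Gamma)\le\alpha \tag{1}$$
whenever the samples are i.i.d., whatever their distribution. Our lower bounds assume only this. Our constructions satisfy (1) for all exchangeable samples.

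**Definition 2.1.** A *product rule* is a predictor of the form
$$\Gamma=\Big\{\mathbf y:\ \prod_{j=1}^n f_j(y_j)\ge\tau\Big\},$$
where $f_j:\mathcal Y\to[0,\infty)$ and $\tau\ge0$ are arbitrary functions of $Z_1^m$, $\mathbf X$ and the internal randomness.

Transductive split conformal prediction (Behboodi et al., 2025) is a product rule. So is every Cartesian product of per-sample sets, with indicator functions $f_j$ and $\tau=1$.

**Measuring efficiency.** Behboodi et al. analyze the mean set size and report both its mean and its median. For large batches the mean cannot distinguish valid predictors. Indeed, suppose $P(y|x)\ge\delta$, and let $P'$ have the same inputs and uniform labels. A change of measure on the labeled sample gives
$$\mathbb E_P|\Gamma|\ge(M\delta)^m\,\mathbb E_{P'}|\Gamma|\ge(M\delta)^m(1-\alpha)M^n .$$
Hence $\frac1n\log\mathbb E_P|\Gamma|\to\log M$ whenever $m=o(n)$. We therefore use quantiles.

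**Definition 2.2.** The *realized rate* is $S=\frac1n\log|\Gamma|$. The *median efficiency rate* is
$$\tilde\gamma_{n,m}(\Gamma,P)=\inf\{t:\ \mathbb P(S\le t)\ge1/2\}.$$

**Smooth distributions.** Fix $d\ge1$, $\beta,L>0$, $\kappa\ge1$ and $\delta\in(0,1/M)$. The Hölder class $\Sigma(\beta,L)$ consists of the $\lceil\beta\rceil-1$ times continuously differentiable functions on $\mathbb R^d$ whose Taylor polynomial of that degree at any $x$ has error at most $L|x-x'|^\beta$ at any $x'$.

Let $\mathcal P_\beta$ be the class of distributions on $[0,1]^d\times\mathcal Y$ such that:

- the input has a density with values in $[1/\kappa,\kappa]$;
- each $P(y|\cdot)$ is at least $\delta$ and is the restriction of a member of $\Sigma(\beta,L)$.

The input density is unknown and need not be smooth. Put
$$\mathcal E(\Gamma)=\sup_{P\in\mathcal P_\beta}\big[\tilde\gamma_{n,m}(\Gamma,P)-H(P)\big],\qquad s=\frac{2\beta}{2\beta+d}.$$
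The usual rate for learning $P(Y|X)$ in Kullback–Leibler divergence is $m^{-s}$. The class is used only to measure efficiency. Coverage is required outside it as well.

**Research Questions and Road Map.** *What is the smallest excess of a valid predictor, and does learning the conditional distribution attain it?* Section 3 answers both questions, and Section 4 describes the optimal predictor. Proofs are in the appendices.

## 3 Fundamental Bounds on the Label-Efficiency Trade-off

**The minimax excess rate.** The following is our main result.

**Theorem 3.1 (Label-Efficiency Trade-off).** *Fix $\alpha\in(0,1/4)$ and put*
$$\boxed{\ \rho_{m,n}=\min(m,n)^{-1/2}+\min\big(m+n,\ m^{3/2}\big)^{-s}.\ }$$
*There are constants $c,C,n_0$ such that, for all $m,n\ge n_0$,*
$$c\,\rho_{m,n}\le\inf_{\Gamma\text{ valid}}\mathcal E(\Gamma)\le C\,\rho_{m,n}.$$
*The same holds if the median is replaced by the $(1-\eta)$-quantile, for any fixed $\eta\in(0,1/2)$.*

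**Remark 3.2.** For $m\le n\le m^{3/2}$, the second term is the learning error that one would have if the whole batch were labeled. No assumption links the input density to the labels, and all our lower bounds hold when the inputs are known to be uniform.

**The divergence penalty is necessary for product rules.** Suppose a product rule accepts two label vectors, and we exchange some of their coordinates. Then it accepts at least one of the two new vectors. A product rule that covers several distributions must therefore also cover part of their average, which has higher entropy. To quantify this, put
$$\omega(w)=\frac{4M}{nw^2}+e^{-nw/2}.$$

**Theorem 3.3.** *Let $P$ be drawn from a prior under which the input marginal is fixed, and let the samples be i.i.d. given $P$. Let $\bar P$ be the average of $R$ independent draws from the posterior of $P$ given $Z_1^m$. Every product rule satisfies, for all $t\in\mathbb R$ and $w>0$,*
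$$\frac1R\,\mathbb P(\mathbf Y\in\Gamma,\ S\le t)^R\le\mathbb P\big(H(\bar P)<t+w\big)+\omega(w).$$

For large $R$, $\bar P$ is close to the posterior mean $\hat P$. The entropy $H(\hat P)$ equals the posterior expectation of $H(P)+\mathbb E\,D(P(\cdot|X)\Vert\hat P(\cdot|X))$. Thus the theorem is a converse to the divergence penalty of Behboodi et al. On smooth classes it gives the following.

**Theorem 3.4.** *Fix $\alpha\in(0,1/4)$. For all $m,n\ge n_0$,*
$$\inf_{\Gamma\text{ valid product rule}}\mathcal E(\Gamma)\asymp\min(m,n)^{-1/2}+m^{-s}.$$

Apart from the common term $\min(m,n)^{-1/2}$, the two rates compare as follows.

| Batch size | All valid predictors | Product rules |
|---|---|---|
| $n\le m$ | $m^{-s}$ | $m^{-s}$ |
| $m\le n\le m^{3/2}$ | $n^{-s}$ | $m^{-s}$ |
| $n\ge m^{3/2}$ | $m^{-3s/2}$ | $m^{-s}$ |

Product rules are therefore suboptimal whenever $\beta<d/2$ and $n/m\to\infty$. For example, take Lipschitz class probabilities in dimension four and a large batch. An excess of $x$ requires order $x^{-2}$ labels, whereas product rules require order $x^{-3}$.

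**Exact rates for large input alphabets.** The gap can also appear in the leading term. Let $X$ be uniform on $\{1,\dots,k\}$, and draw the vectors $P(\cdot|x)$ independently from a fixed law $\nu$ on the probability simplex. Then $H(P)\to\int h\,d\nu$ in probability as $k\to\infty$. Define
$$H_r(\nu)=\max\Big\{\int h\,d\nu':\ \nu'\text{ and }\nu\text{ have the same moments of degree at most }r\Big\}.$$
By concavity, $H_1(\nu)=h(\int p\,d\nu)$, the entropy of a label when its input is ignored. By polynomial approximation, $H_r(\nu)$ decreases to $\int h\,d\nu$. Probabilities in the next theorem include the draw of $P$.

**Theorem 3.5.** *Let $k\to\infty$ with $m=o(k)$ and $k=o(n)$. Fix $\alpha\in(0,1)$ and an integer $r\ge1$.*

1. *If $m/k^{1-1/r}\to\infty$, there is a valid predictor such that $\mathbb P(S\le H_r(\nu)+x)\to1$ for every $\nu$ and every $x>0$.*
2. *If $m/k^{1-1/(r+1)}\to0$, every valid predictor has $\limsup\mathbb P(S\le H_r(\nu)-x)\le\alpha$ for every $x>0$.*
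3. *Every valid product rule has $\limsup\mathbb P(S\le H_1(\nu)-x)\le\alpha$ for every $x>0$.*

The optimal rate is thus a staircase, with possible steps at $m=k^{1/2},k^{2/3},k^{3/4},\dots$. Product rules remain on the top step.

**Remark 3.6 (Label noise).** Let the label be a uniformly random binary function of the input, flipped with probability $\epsilon$. The binary entropy
$$\log2-\sum_{j\ge1}\frac{(2p-1)^{2j}}{2j(2j-1)}$$
is concave in $(2p-1)^2$, which is constant under $\nu$. Hence $H_2(\nu)=H(Y|X)$. For $\sqrt k\ll m\ll k\ll n$, a valid predictor therefore attains the oracle rate. Product rules have the trivial rate $\log2$, and every classifier has accuracy $1/2+o(1)$.

## 4 Certified Transductive Prediction

For $n<m$, a product rule is already optimal (Appendix C.1). We now assume $n\ge m$.

**The pool.** Let $b=\lfloor m/4\rfloor$. The first $m-3b$ labeled samples train a pilot model with coordinates $q_y:[0,1]^d\to[\delta,1]$. The other $3b$ labeled samples and the test samples form the *pool*, of size $N=3b+n$. For scalar or vector functions on the pool, put
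$$\langle f,f'\rangle=\frac1N\sum_{i\in\text{pool}}f(i)\cdot f'(i),\qquad \|f\|^2=\langle f,f\rangle .$$
Functions on the cube are evaluated at the pool inputs. Let $\chi(i)=\mathbf 1_{Y_i}$.

**Candidate models.** Let $J$ be the largest integer with $4^{-J\beta}\ge\rho_{m,n}$. Put $\varepsilon=2^{-J\beta}$ and $k=2^{Jd}$. Let $V_j$ be the space of functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each dyadic cube of side $2^{-j}$. The pool is *regular* if
$$\frac1{2\kappa}\int f^2dx\le\|f\|^2\le2\kappa\int f^2dx\qquad\text{for all }f\in V_J. \tag{2}$$
This can be checked from the inputs.

On a regular pool, let $\Pi_j$ be the orthogonal projection onto $V_j$, applied coordinatewise. Write $\Pi=\Pi_J$, $\Pi_{-1}=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. Let $K$ be the kernel of $\Pi$, so that $\Pi f=\frac1N\sum_iK(\cdot,i)f(i)$. The candidate models are softmax models with logits in
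$$\mathcal B(A)=\{\theta\in V_J^M:\ \|\Delta_j\theta\|\le A2^{-j\beta}\text{ for }0\le j\le J\}.$$
With $\operatorname{lse}(\theta)=\log\sum_ye^{\theta_y}$, their log-loss on a label vector $\mathbf y$ is
$$\mathcal L_{\mathbf y}(\theta)=\frac1n\sum_{j=1}^n\big[\operatorname{lse}(\theta(X_{m+j}))-\theta_{y_j}(X_{m+j})\big].$$

**A cubic certificate.** The least-squares fit $v=\Pi\chi$ depends on the unknown test labels. We bound its entropy without recovering it. The function $\phi(t)=t-t\log t$ has a negative fourth derivative, so it lies below each of its cubic Taylor polynomials. The one at $q$ is $T_q(t)=T_q(t,t,t)$, where
$$T_q(t_1,t_2,t_3)=q-t_1\log q-\frac{(t_1-q)(t_2-q)}{2q}+\frac{(t_1-q)(t_2-q)(t_3-q)}{6q^2}.$$
The quantity
$$\Psi=\sum_y\langle T_{q_y}(v_y),1\rangle-1$$
has an unbiased estimator with error of order $m^{-1/2}+k/m^{3/2}$. Allowing all candidate models adds order $k/n$ to the rate. These two costs explain the effective sample size.

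> **Algorithm 1: Certified transductive prediction**, with constants $A_1,A_2,A_3$
>
> 1. If the pool is not regular, return $\mathcal Y^n$.
> 2. Draw $3b$ independent uniform elements of $\{1,\dots,N\}$. Replace the $t$th distinct value to appear by the index of the $t$th labeled pool sample. Call the resulting indices $I_1,\dots,I_{3b}$, and split them into three blocks of length $b$.
> 3. For $u=1,2,3$, compute $\hat v^u=\frac1b\sum_{t\in\text{block }u}K(\cdot,I_t)\chi(I_t)$.
> 4. Compute $\hat E_j=\langle\Delta_j\hat v^1,\Delta_j\hat v^2\rangle$. If $\hat E_j>A_1^24^{-j\beta}$ for some $j\le J$, return $\mathcal Y^n$.
> 5. Compute $\hat\Psi=\sum_y\langle T_{q_y}(\hat v_y^1,\hat v_y^2,\hat v_y^3),1\rangle-1$ and return
> $$\Gamma=\Big\{\mathbf y:\ \min_{\theta\in\mathcal B(A_2)}\mathcal L_{\mathbf y}(\theta)\le\hat\Psi+A_3\varepsilon^2\Big\}.$$

The threshold is computed once. Testing a label vector is a convex program in $O(k)$ variables.

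For the pilot we use Theorem 3.2 of Audibert and Tsybakov (2007). Applied to the indicator of each class, it gives a local polynomial estimator from $m'$ samples such that, uniformly over $\mathcal P_\beta$,
$$\mathbb P\big(|q_y(x)-P(y|x)|\ge t\big)\le C\exp\big(-c\,(m')^st^2\big) \tag{3}$$
for every $t>0$ and almost every $x$. Clipping to $[\delta,1]$ preserves this bound.

**Theorem 4.1.** *For $\alpha,\eta\in(0,1)$ there are constants $A_1,A_2,A_3,C,n_0$ with the following properties for $n\ge m\ge n_0$.*

1. *With any pilot, Algorithm 1 satisfies (1) for all exchangeable samples.*
2. *With the pilot in (3), $\mathbb P\big(S\le H(P)+C\rho_{m,n}\big)\ge1-\eta$ for every $P\in\mathcal P_\beta$.*

## 5 Related Works

Vovk (2013) introduced transductive conformal predictors. Gazin et al. (2024) and Lee et al. (2024) developed batch procedures with finite-sample coverage. Correia et al. (2024) and Zhang and Bates (2026) relate set size to information measures. For one test point, optimality theory includes Lei and Wasserman (2014), Tibshirani et al. (2026) and Ohn (2026). The closest work is Behboodi et al. (2025). Our Lemma A.1 is a form of their bound, which builds on Verdú and Han (1994). We know of no earlier minimax rate for the excess of a joint set over the conditional entropy on smooth classes.

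Vapnik (1998) proposed that transduction should be easier than induction. Tolstikhin and Lopez-Paz (2016) found no minimax advantage in realizable classification. Our results establish an advantage for joint confidence sets.

Sharing the cost of a model class over a long sequence is the principle of universal coding, where rates such as $n^{-s}$ are classical (Rissanen, 1984; Yang and Barron, 1999). Kong and Valiant (2018) showed that the loss of the best model can be estimated before the model can be learned. Tian et al. (2017) study moments of populations of parameters. Lee and Barber (2021) use repeated inputs for distribution-free inference on regression functions.

The proofs draw on nonparametric functional inference. One-sided bounds go back to Donoho (1988), and our moment-matching priors follow Lepski et al. (1999). Taylor corrections of a pilot are used by Birgé and Massart (1995) and, to third order, by Kerkyacharian and Picard (1996). The exponent $3\beta/(2\beta+d)$ occurs in that literature as the suboptimal rate of second-order estimators (Krishnamurthy et al., 2014). In our problem it cannot be improved, because coverage must also hold at rough distributions. Testing smoothness before building a confidence set appears in Bull and Nickl (2013). Lemma C.2 adapts Meyer's telescoping argument for compositions (see Bahouri et al., 2011, Chapter 2).

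## 6 Conclusion

We determined how the efficiency of joint prediction depends on the numbers of labeled and test samples. Learning a model and thresholding it is rate-optimal when the batch is no larger than the labeled sample. For larger batches it can be polynomially wasteful in labels, and on large alphabets it can miss the optimal leading term.

The gain concerns the joint set and does not imply smaller sets for individual labels. Our constants are not optimized, and we report no experiments. Adaptation to unknown smoothness remains open, as does the smooth minimax rate when class probabilities may approach zero.

## Appendix A. Common Tools

**Lemma A.1.** *Let the test pairs be i.i.d. from $P$. Let $\Gamma$ be a function of $\mathbf X$ and of a random element independent of the test pairs. For $t\in\mathbb R$ and $u>0$,*
$$\mathbb P(\mathbf Y\in\Gamma,\ S\le t)\le\mathbb P\big(-\log P(\mathbf Y|\mathbf X)\le nt+u\big)+e^{-u}.$$
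*If $t\le H(P)-w$ with $w>0$, the left side is at most $\omega(w)$.*

*Proof.* At most $e^{nt}$ vectors, each of conditional probability below $e^{-nt-u}$, have total conditional probability at most $e^{-u}$. This gives the first claim. For the second, take $u=nw/2$ and apply Chebyshev's inequality. Here $\operatorname{Var}\log P(Y|X)\le M$, because $p\log^2p\le1$ on $[0,1]$. ∎

**Lemma A.2.** *Consider an exchangeable pool and indices generated as in step 2 of Algorithm 1, with no more draws than there are labeled pool samples. Given the multiset of pool samples, the $Z_{I_t}$ are independent uniform draws from it.*

*Proof.* Enumerate the multiset. The observed order can be represented by a uniform permutation of this enumeration. The pattern of equalities among the $I_t$ is that of independent uniform draws. Given the pattern, the permutation sends the distinct indices to a uniform tuple of distinct elements. These two properties characterize independent uniform draws. ∎

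**Lemma A.3.** *Take independent blocks of $b$ i.i.d. variables, indexed by a finite set $U$. Average a function $F$ over all choices of one variable from each block. The variance of the average is at most*
$$\sum_{\emptyset\ne U'\subseteq U}b^{-|U'|}\,\mathbb E F_{U'}^2,$$
*where $F_{U'}$ is the conditional expectation of $F$ given its arguments in $U'$.*

*Proof.* Two terms that share exactly the arguments in $U'$ have covariance $\operatorname{Var}F_{U'}$. Such pairs form a fraction at most $b^{-|U'|}$ of all pairs. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.3

Let $O$ consist of $Z_1^m$, $\mathbf X$ and the internal randomness. Given $O$, draw independent copies $(P^i,\mathbf Y^i)$, $i\in\mathbb Z/R\mathbb Z$, from the conditional law of $(P,\mathbf Y)$. The input marginal is fixed, so the $P^i$ are posterior draws given $Z_1^m$ alone. Since $\Gamma$ is determined by $O$, Jensen's inequality gives
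$$\mathbb P(S\le t,\ \mathbf Y^i\in\Gamma\text{ for all }i)\ge\mathbb P(S\le t,\ \mathbf Y\in\Gamma)^R.$$

Draw independent uniform shifts $\sigma_1,\dots,\sigma_n\in\mathbb Z/R\mathbb Z$ and put $\tilde Y_j^i=Y_j^{i+\sigma_j}$. Then
$$\prod_i\prod_jf_j(\tilde Y^i_j)=\prod_i\prod_jf_j(Y^i_j).$$
If all the $\mathbf Y^i$ lie in $\Gamma$, this product is at least $\tau^R$, so some $\tilde{\mathbf Y}^i$ lies in $\Gamma$. The pairs $(O,\tilde{\mathbf Y}^i)$ all have the same law. Therefore
$$\mathbb P(S\le t,\ \tilde{\mathbf Y}^0\in\Gamma)\ge\frac1R\,\mathbb P(S\le t,\ \mathbf Y\in\Gamma)^R.$$

Given the $P^i$, the pairs $(X_{m+j},\tilde Y_j^0)$ are i.i.d. from $\bar P$. They are also independent of the labeled sample and the internal randomness. On $\{H(\bar P)\ge t+w\}$, Lemma A.1 bounds the conditional probability of the event on the left by $\omega(w)$. ∎

### B.2 Lower bounds in Theorems 3.1 and 3.4

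Let $\Gamma$ be valid. It suffices to treat the median, since higher quantiles are no smaller. Fix $\eta>0$ such that
$$\frac{\alpha}{1/2-\eta}+\eta<\frac12,\qquad\alpha+4\eta<\frac12 .$$
Inputs are uniform throughout. For a probability vector $\pi$ with all entries above $\delta$, write $\pi^t=\pi+t(\mathbf 1_1-\mathbf 1_2)$.

**Step 1: the parametric terms.** Choose $\pi$ with $\pi_1<\pi_2$. Let $P_t$ have labels with law $\pi^t$, independent of the inputs. Then $P_0\in\mathcal P_\beta$.

Take $t=c_1/\sqrt m$. For small $c_1$, Pinsker's inequality shows that the laws of the observations under $P_0$ and $P_t$ are within $\eta$ in total variation. The derivative of $h(\pi^t)$ at zero is $\log(\pi_2/\pi_1)>0$, so $H(P_t)\ge H(P_0)+c/\sqrt m$.

Under $P_t$, the variance of the log-probability of a label is bounded away from zero. Apply Lemma A.1 with $u=c_2\sqrt n$, together with the Berry–Esseen theorem. For small $c_2$ and large $n$, every fixed set of rate at most $H(P_t)+c_2/\sqrt n$ has probability at most $1/2+\eta$. Since $\mathbf Y$ is independent of $\Gamma$, validity implies
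$$(1/2-\eta)\,\mathbb P_{P_t}\big(S\le H(P_t)+c_2/\sqrt n\big)\le\alpha.$$
The same event therefore has probability below $1/2$ under $P_0$. Hence
$$\mathcal E(\Gamma)\ge c\,(m^{-1/2}+n^{-1/2}). \tag{4}$$

Each remaining step proves a bound $\mathcal E(\Gamma)\ge cx$ for some target $x$. By (4), we may assume
$$x\ge C_*(m^{-1/2}+n^{-1/2}), \tag{5}$$
where $C_*>1$ is chosen after the other constants of that step. For any fixed $c'>0$, this makes $\omega(c'x)$ as small as needed.

**Perturbations.** Fix a nonzero smooth function $0\le\psi\le1$ with compact support in the open unit cube. Split the cube into $k=g^d$ equal cells, and let $\psi_l$ be the copy of $\psi$ rescaled to cell $l$. For $\zeta\in\mathbb R^k$ with small entries, define $P_\zeta$ by
$$P_\zeta(\cdot|x)=\pi^{\sum_l\zeta_l\psi_l(x)}.$$
Its entropy is
$$H(P_\zeta)=\frac1k\sum_l\bar h(\zeta_l),\qquad\bar h(t)=\int h(\pi^{t\psi(x)})\,dx.$$
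Put $a=a_0g^{-\beta}$. If all $|\zeta_l|\le a$, the derivatives of order $j\le\lceil\beta\rceil$ of the perturbation are bounded by $Ca_0g^{j-\beta}$. Thus $P_\zeta\in\mathcal P_\beta$ for a sufficiently small constant $a_0$.

**Step 2: the term $m^{-3s/2}$.** For this target, (5) implies $\beta<d/4$. Take $g=\lceil m^{3/(4\beta+2d)}\rceil$. Then $k\ge m$, $a^2\asymp m^{-3s/2}$ and $ka^2\to\infty$.

Keep $\pi_1<\pi_2$. We have
$$\bar h'''(0)=(\pi_1^{-2}-\pi_2^{-2})\int\psi^3>0 .$$
Hence there is a fixed $z\in(0,1)$ at which $\bar h$ strictly exceeds its quadratic Taylor polynomial at zero. Choose it so that all entries of $\pi^t$ are at least $\delta$ for $|t|\le z$.

Consider two priors with i.i.d. coordinates.

- Under the first, $\zeta_l=\pm a$ with equal probabilities.
- Under the second, $\zeta_l=z$ with probability $a^2/(a^2+z^2)$, and $\zeta_l=-a^2/z$ otherwise.

Both have mean zero and second moment $a^2$. Their higher moments differ by at most $2a^2$. The first is supported on $\mathcal P_\beta$. The second need not be, but validity still applies to it.

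Let $\bar H_1,\bar H_2$ be the prior means of $H(P_\zeta)$. The quadratic Taylor polynomial contributes equally to both. The remainder contributes a positive multiple of $a^2/(a^2+z^2)$ at $z$, and $O(a^3)$ at the other support points. For large $m$ we therefore have $\bar H_2-\bar H_1\ge4c_3a^2$ with $c_3>0$. Under either prior, $\operatorname{Var}H(P_\zeta)\le Ca^2/k=o(a^4)$. So $H(P_\zeta)$ is within $c_3a^2$ of its mean with probability at least $1-\eta$.

We next compare the two mixture laws of the observations. Given the inputs, labels in different cells are independent. Consider a cell with $u$ labeled points. The probability of a label pattern is the prior mean of a polynomial in $\zeta_l$ of degree at most $u$. The absolute coefficients, summed over all patterns, total at most $3^u$.

The two laws in this cell thus agree if $u\le2$, and otherwise have $\ell_1$ distance at most $2a^23^u$. Each pattern has probability at least $\delta^u$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives at most $4a^4(9/\delta)^u$. A cell contains $u$ labeled points with probability at most $(m/k)^u/u!$. Since $k\ge m$, the total divergence is at most
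$$k\sum_{u\ge3}4a^4\frac{(9m/(\delta k))^u}{u!}\le C\frac{a^4m^3}{k^2}\le Ca_0^4 .$$
For small $a_0$, the total variation distance is at most $\eta$.

Let $F=\{S\le\bar H_1+2c_3a^2\}$. Under the second mixture, validity and Lemma A.1 give
$$\mathbb P(F)\le\eta+\alpha+\omega(c_3a^2)\le\alpha+2\eta .$$
If $\mathcal E(\Gamma)<c_3a^2$, then $\mathbb P(F)\ge1/2-\eta$ under the first mixture. This contradicts $\alpha+4\eta<1/2$. Hence $\mathcal E(\Gamma)\ge cm^{-3s/2}$.

**A symmetric prior.** In the last two steps, $\pi$ is uniform and the $\zeta_l$ are independent and uniform on $\{\pm a\}$. Now $\bar h$ is even, so every $P_\zeta$ has entropy $\log M-G$, where
$$G=\log M-\bar h(a)\ge c_4a^2,\qquad c_4=2\int\psi^2 .$$
The inequality is Pinsker's. We also have $D(\pi^t\Vert\pi)\le2Mt^2$.

Take $g=\lceil T^{1/(2\beta+d)}\rceil$, so that $Ta^2/k\le a_0^2$ and $a^2\asymp T^{-s}$. Let $\hat\zeta_l$ be the posterior mean of $\zeta_l$ given at most $T$ labeled samples. Only samples in cell $l$ carry information about $\zeta_l$. Comparing their labels with uniform labels bounds the mutual information by $2Ma^2T/k$. Pinsker's inequality for the posterior of $\zeta_l$ then gives
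$$\mathbb E\hat\zeta_l^2\le4Ma_0^2a^2. \tag{6}$$

**Step 3: the term $(m+n)^{-s}$.** Take $T=m+n$. Let $\mathcal D$ be the expected divergence of the mixture law of $\mathbf Y$, given the observations, from the uniform law on $\mathcal Y^n$. Given also the earlier test labels, a test label with input $x$ in cell $l$ has law $\pi^{\hat\zeta_l\psi_l(x)}$. The chain rule and (6) give
$$\mathcal D\le8M^2a_0^2\,na^2 .$$

Suppose $\mathcal E(\Gamma)<G/2$. The event $\{\mathbf Y\in\Gamma,\ S\le\log M-G/2\}$ then has probability at least $1/2-\alpha\ge1/4$. If $\mathbf Y$ is replaced by an independent uniform vector, its probability is at most $e^{-nG/2}$. By data processing,
$$\mathcal D\ge nG/8-\log2\ge c_4na^2/8-\log2 .$$
The two bounds conflict when $a_0$ is small and $na^2$ is large. The latter holds by (5). Hence $\mathcal E(\Gamma)\ge c(m+n)^{-s}$.

Steps 1–3 prove the lower bound in Theorem 3.1.

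**Step 4: the term $m^{-s}$ for product rules.** Take $T=m$, and let $\zeta,\zeta'$ be independent posterior draws. The average of $P_\zeta$ and $P_{\zeta'}$ has entropy $\log M-\vartheta G$, where $\vartheta$ is the fraction of cells with $\zeta_l=\zeta'_l$.

Given the labeled sample, these agreements are independent, with probabilities $(1+\hat\zeta_l^2/a^2)/2$. Apply Markov's inequality and (6) to the conditional mean of $\vartheta-1/2$, and Chebyshev's inequality to the fluctuation around it. This gives
$$\mathbb P(\vartheta>3/4)\le16Ma_0^2+16/k .$$

Suppose that a valid product rule has $\mathcal E(\Gamma)<G/8$. With $t=\log M-7G/8$, we get $\mathbb P(\mathbf Y\in\Gamma,\ S\le t)\ge1/4$. Theorem 3.3 with $R=2$ and $w=G/8$ yields
$$\frac1{32}\le16Ma_0^2+\frac{16}k+\omega(G/8).$$
This fails for small $a_0$, large $m$ and large $C_*$. Together with (4), it proves the lower bound in Theorem 3.4. ∎

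## Appendix C. Proofs of Achievability

### C.1 Product rules and small batches

Train the pilot in (3) on $\lceil m/2\rceil$ samples, and normalize it to $\bar q=q/\sum_yq_y$. Its entries are at least $\delta/M$. Let $\hat L$ be its mean log-loss on the other $m'=\lfloor m/2\rfloor$ labeled samples. Accept $\mathbf y$ when its mean log-loss under $\bar q$ is at most
$$\hat L+\log(M/\delta)\,\big((m')^{-1/2}+n^{-1/2}\big)/\sqrt\alpha. \tag{7}$$
This is a product rule.

Condition on the training samples and on the multiset of the remaining samples. Under exchangeability, the test loss minus $\hat L$ has mean zero and standard deviation at most $\log(M/\delta)((m')^{-1/2}+n^{-1/2})$. Chebyshev's inequality proves (1).

The model probabilities of all label vectors sum to one, so $S$ is at most (7). Let $P\in\mathcal P_\beta$ and $p=P(\cdot|X)$. Given the pilot, $\hat L$ has mean $H(P)+\mathbb E_XD(p\Vert\bar q)$ and variance at most $C/m$. Moreover $D(p\Vert\bar q)\le C|p-q|^2$, whose expectation is at most $Cm^{-s}$ by (3). Markov's and Chebyshev's inequalities give
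$$S\le H(P)+C_\eta\big(\min(m,n)^{-1/2}+m^{-s}\big)$$
with probability at least $1-\eta$.

This proves the upper bound in Theorem 3.4, and that in Theorem 3.1 for $n<m$. For $n\ge m$, the latter follows from Theorem 4.1.

### C.2 Lemmas for Algorithm 1

Let $n\ge m\ge n_0$, so that $J\ge0$ and $n\le N\le2n$. The choice of $J$ gives $\varepsilon^2\asymp\rho_{m,n}$ and $k/\varepsilon^2=2^{J(2\beta+d)}\le\min(m+n,m^{3/2})$. Hence
$$m^{-1/2}\le\varepsilon^2,\qquad\frac{\sqrt k}m\le\varepsilon^2,\qquad\frac k{m^{3/2}}\le\varepsilon^2,\qquad\frac kn\le2\varepsilon^2,\qquad k\le(2N)^{1-s}. \tag{8}$$
The second bound is the geometric mean of the first and third.

In this subsection, condition on the pilot and on the multiset of pool samples, and assume that the pool is regular. Let $Q$ be a dyadic cube of level $j\le J$, and let $f$ be a polynomial of degree at most $\lfloor\beta\rfloor$. By (2) and equivalence of norms on polynomials,
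$$\|1_Q\|^2\le2\kappa2^{-jd},\qquad\sup_Q|f|^2\le C2^{jd}\|f1_Q\|^2. \tag{9}$$

The projections act cube by cube, so (9) has two consequences. First, $\sup|\Pi_jf|\le C\max|f|$ for every function $f$ on the pool. In particular, $|\Pi_j\chi|\le B$ on the whole cube for a constant $B\ge1$. Second, $|K|\le Ck$, and $K$ vanishes unless its arguments lie in the same cube of level $J$.

**Lemma C.1.** *The estimators $\hat E_j$ and $\hat\Psi$ have means $\|\Delta_jv\|^2$ and $\Psi$. Their variances are at most $C\varepsilon^4$.*

*Proof.* By Lemma A.2, the $\hat v^u$ are independent with mean $v$. Both estimators are affine in each $\hat v^u$, which gives their means.

For $\hat E_j$, apply Lemma A.3 to $F(i,i')=K_j(i,i')\,\chi(i)\cdot\chi(i')$, where $K_j$ is the kernel of $\Delta_j$. Its second moment is at most the rank of $\Delta_j$, hence at most $Ck$. Its conditional mean given $i$ is $\chi(i)\cdot(\Delta_j\chi)(i)$, with second moment at most one. Thus $\operatorname{Var}\hat E_j\le2/b+Ck/b^2$.

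Up to a constant, $\hat\Psi$ is a sum of at most $7M$ terms $\langle f,\prod_{u\in U}\hat v_y^u\rangle$, with $U\subseteq\{1,2,3\}$ and $|f|\le C$. Each is an average of the form in Lemma A.3. Given $j\ge1$ of the arguments, say $i_1,\dots,i_j$, the conditional mean is
$$\Big\langle f\,v_y^{|U|-j},\ \prod_{u=1}^jK(\cdot,i_u)\Big\rangle\prod_{u=1}^j\chi_y(i_u).$$
This is bounded by $Ck^{j-1}$. It vanishes unless the $j$ points share a cube of level $J$, which has probability at most $(2\kappa/k)^{j-1}$. Its second moment is therefore at most $Ck^{j-1}$. So
$$\operatorname{Var}\hat\Psi\le C\big(1/b+k/b^2+k^2/b^3\big).$$
Now apply (8). ∎

**Lemma C.2.** *Let $\Phi:\mathbb R^M\to\mathbb R^M$ be smooth. If $v\in\mathcal B(A)$, then $\|(I-\Pi_i)\Phi(v)\|\le C_\Phi A2^{-i\beta}$ for $0\le i\le J$.*

*Proof.* Put $v_j=\Pi_j\chi$, $w_j=\Delta_jv$ and $\ell=\lfloor\beta\rfloor+1>\beta$. Then
$$\Phi(v)=\Phi(0)+\sum_{j=0}^JW_jw_j,\qquad W_j=\int_0^1\Phi'(v_{j-1}+tw_j)\,dt.$$
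Since $|v_j|\le B$, we have $\|W_jw_j\|\le C\|w_j\|$.

Let $j\le i$, and rescale a cube $Q$ of level $j$ to unit size. On $Q$, the functions $v_{j-1}$ and $w_j$ are bounded polynomials of bounded degree. The derivatives of $W_j$ up to order $\ell$ are therefore bounded by $C$. Those of $W_jw_j$ are bounded by $C\sup_Q|w_j|$.

By Taylor's theorem, on each subcube of level $i$, the function $W_jw_j$ is within $C2^{-(i-j)\ell}\sup_Q|w_j|$ of a polynomial of degree at most $\ell-1$. Squaring, summing over $Q$ and using (9) gives
$$\|(I-\Pi_i)W_jw_j\|\le C2^{-(i-j)\ell}\|w_j\| .$$
Consequently,
$$\|(I-\Pi_i)\Phi(v)\|\le CA\Big(\sum_{j\le i}2^{-(i-j)\ell}2^{-j\beta}+\sum_{j>i}2^{-j\beta}\Big)\le CA2^{-i\beta}.\qquad∎$$

The fit $v$ can have negative entries. The next lemma provides a substitute for its logarithm.

**Lemma C.3.** *There is a smooth $\lambda:\mathbb R\to\mathbb R$, equal to $\log$ on $[\delta,\infty)$, such that*
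$$e^{\lambda(t)}-t\lambda(t)\le T_q(t)\qquad\text{for }|t|\le B,\ q\in[\delta,1].$$

*Proof.* Let $C_0$ bound $|T_q'(t)|$ on this range. Since $T_q(0)=q/3$, we have $T_q(t)\ge\delta/3-C_0|t|$. Choose $t_0\in(0,\delta/3)$ so small that
$$\log t_0\le-C_0,\qquad t_0+t_0\log(2/t_0)\le\delta/3-C_0t_0.$$
Let $\lambda$ be smooth, equal to $\log$ on $[t_0,\infty)$, with values in $[\log(t_0/2),\log t_0]$ elsewhere.

For $t\ge t_0$, the left side of the claim is $\phi(t)\le T_q(t)$. For $0\le t\le t_0$, it is at most $t_0+t_0\log(2/t_0)$. For $t<0$, it is at most $t_0-C_0|t|$. Each of the last two bounds is at most $\delta/3-C_0|t|$. ∎

**Lemma C.4 (Certificate).** *Suppose $v\in\mathcal B(A)$ with $A\ge1$. Let $\theta^*=\Pi\lambda(v)$, with $\lambda$ applied coordinatewise. Then $\theta^*\in\mathcal B(CA)$, $\sup|\theta^*|\le C$, and the mean log-loss of $\theta^*$ on the pool is at most $\Psi+CA^2\varepsilon^2$.*

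*Proof.* Put $\Lambda=\lambda(v)$. It is bounded, and hence so are $\theta^*$ and $\Delta_0\theta^*$. For $j\ge1$, Lemma C.2 gives
$$\|\Delta_j\theta^*\|\le\|(I-\Pi_{j-1})\Lambda\|\le CA2^{-j\beta}.$$

Define $F(\theta)=\langle\operatorname{lse}(\theta),1\rangle-\langle\theta,v\rangle$. For $\theta\in V_J^M$ we have $\langle\theta,v\rangle=\langle\theta,\chi\rangle$, so $F(\theta)$ is the mean log-loss on the pool. The Hessian of $\operatorname{lse}$ is at most the identity, and $(I-\Pi)v=0$. Taylor expansion at $\Lambda$ therefore gives
$$F(\theta^*)\le F(\Lambda)+\|(I-\Pi)\operatorname{softmax}(\Lambda)\|\,\|(I-\Pi)\Lambda\|+\tfrac12\|(I-\Pi)\Lambda\|^2.$$
Both $\Lambda$ and $\operatorname{softmax}(\Lambda)$ are smooth functions of $v$. By Lemma C.2, the last two terms total at most $CA^2\varepsilon^2$. Finally, $\log u\le u-1$ and Lemma C.3 give
$$F(\Lambda)\le\sum_y\langle e^{\lambda(v_y)}-v_y\lambda(v_y),1\rangle-1\le\Psi.\qquad∎$$

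**Lemma C.5 (Counting).** *For every $t$, at most $\exp(nt+C_An\varepsilon^2)$ label vectors satisfy $\min_{\theta\in\mathcal B(A)}\mathcal L_{\mathbf y}(\theta)\le t$.*

*Proof.* The set $\mathcal B(A+1)$ is an orthogonal product of balls. Ball $j$ has dimension at most $C2^{jd}$ and radius $(A+1)2^{(J-j)\beta}\varepsilon$. Cover it at precision $2^{j-J-1}\varepsilon$. The volume bound gives an $\varepsilon$-net $\Theta$ of $\mathcal B(A+1)$ with
$$\log|\Theta|\le C_A\sum_{j\le J}2^{jd}(1+J-j)\le C_Ak .$$

Suppose $\theta\in\mathcal B(A)$ and $\mathcal L_{\mathbf y}(\theta)\le t$. Let $\nabla$ be the gradient of $\mathcal L_{\mathbf y}$ at $\theta$ in $V_J^M$. The point $\theta-\varepsilon\nabla/\|\nabla\|$ lies in $\mathcal B(A+1)$. If $\nabla=0$, use $\theta$ in its place. A nearest net point $\theta'$ satisfies $\langle\nabla,\theta'-\theta\rangle\le0$ and $\|\theta'-\theta\|\le2\varepsilon$. The Hessian bound gives
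$$\mathcal L_{\mathbf y}(\theta')\le t+\frac N{2n}\|\theta'-\theta\|^2\le t+4\varepsilon^2.$$
For each $\theta'$, we have $\sum_{\mathbf y}e^{-n\mathcal L_{\mathbf y}(\theta')}=1$. The number of label vectors is thus at most $|\Theta|e^{n(t+4\varepsilon^2)}$. Conclude with $k\le2n\varepsilon^2$. ∎

### C.3 Proof of Theorem 4.1

We first choose $A_1\ge1$ large enough for both parts below, then $A_2$, and then $A_3$.

**Coverage.** Condition on the pilot and on the multiset of pool samples. An irregular pool causes no error. For a regular pool there are two cases.

Suppose $v\notin\mathcal B(2A_1)$. Then $\|\Delta_jv\|^2>4A_1^24^{-j\beta}$ for some $j$. An error requires passing step 4, and hence $|\hat E_j-\mathbb E\hat E_j|>3A_1^2\varepsilon^2$. By Lemma C.1 this has probability at most $C/A_1^4\le\alpha$.

Suppose $v\in\mathcal B(2A_1)$. Choose $A_2$ so that Lemma C.4 gives $\theta^*\in\mathcal B(A_2)$. The function $\theta^*$ is determined by the multiset, and the test samples are drawn from that multiset without replacement. Thus $\mathcal L_{\mathbf Y}(\theta^*)$ has mean at most $\Psi+CA_1^2\varepsilon^2$ and variance at most $C/n\le C\varepsilon^4$. By Lemma C.1, the difference $\mathcal L_{\mathbf Y}(\theta^*)-\hat\Psi$ has mean at most $CA_1^2\varepsilon^2$ and variance at most $C\varepsilon^4$. For large $A_3$, it exceeds $A_3\varepsilon^2$ with probability at most $\alpha$. This proves part 1.

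**Efficiency.** Let $P\in\mathcal P_\beta$, $p(x)=P(\cdot|x)$ and $\xi=\chi-p$. Below, *with high probability* means with failure probability at most $\eta/10$. Constants may depend on $\eta$.

*The pool is regular.* On each cube of level $J$, take a polynomial basis that is orthonormal for Lebesgue measure. Its Gram matrix under the input law has spectrum in $[1/\kappa,\kappa]$. The product of two basis functions is bounded by $Ck$ and has variance at most $Ck$. By Bernstein's inequality and a union bound, (2) fails with probability at most $Cke^{-cN/k}$. This tends to zero by (8).

*Step 4 is passed.* Taylor approximation gives $\|(I-\Pi_j)p\|\le C2^{-j\beta}$. Given the inputs, the $\xi(i)$ are independent and centered, so
$$\mathbb E\|\Pi\xi\|^2\le\dim V_J/N\le C\varepsilon^2 .$$
Since $v=\Pi p+\Pi\xi$, with high probability
$$\|v-p\|\le C\varepsilon\quad\text{and}\quad v\in\mathcal B(A_0), \tag{10}$$
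where $A_0$ does not depend on $A_1,A_2,A_3$. Take $A_1\ge2A_0$. On (10), Lemma C.1 bounds the conditional probability of stopping at step 4 by
$$\sum_{j\le J}\frac{C\varepsilon^416^{j\beta}}{A_1^4}\le\frac C{A_1^4}\le\frac\eta{10}.$$

*The certificate is accurate.* For scalars $p,q\in[\delta,1]$, Taylor's theorem gives $|T_q(p)-\phi(p)|\le C(p-q)^4$ and $|T_q'(p)+\log p|\le C|p-q|^3$. Expanding $T_q$ at $p$, we obtain for $|t|\le B$
$$T_q(t)\le\phi(p)-(t-p)\log p+C(p-q)^4+C(t-p)^2.$$
Sum over classes, average over the pool, and use $v-p=\Pi\xi-(I-\Pi)p$. This gives
$$\begin{aligned}\Psi\le{}&\langle h(p),1\rangle-\langle\Pi\log p,\xi\rangle+\langle(I-\Pi)\log p,(I-\Pi)p\rangle\\&+C\sum_y\langle(p_y-q_y)^4,1\rangle+C\|v-p\|^2.\end{aligned}$$
We bound the five terms in order.

1. The first has mean $H(P)$ and variance at most $C/N\le C\varepsilon^4$.
2. Given the inputs, the second has mean zero and variance at most $C/N$.
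3. We have $\log p=\lambda(p)$. On (10), Lemma C.2 gives $\|(I-\Pi)\log p\|\le\|(I-\Pi)\lambda(v)\|+C\|v-p\|\le C\varepsilon$. So the third term is at most $C\varepsilon^2$.
4. The pilot is independent of the pool. By (3), the fourth term has mean at most $Cm^{-2s}\le Cm^{-3s/2}\le C\varepsilon^2$.
5. The fifth is at most $C\varepsilon^2$ on (10).

By Chebyshev's and Markov's inequalities, each of the first, second and fourth terms is at most its mean plus $C\varepsilon^2$ with high probability. By Lemma C.1, so is $\hat\Psi$. With probability at least $1-\eta$, the algorithm therefore reaches step 5 with $\hat\Psi\le H(P)+C\varepsilon^2$. Lemma C.5 then gives $S\le H(P)+C\varepsilon^2\le H(P)+C\rho_{m,n}$. ∎

## Appendix D. Proof of Theorem 3.5

**Part 1.** Let the pool consist of all $N=m+n$ samples. Let $\mu_l$ be the fraction of pool inputs equal to $l$, and call $l$ *heavy* if $\mu_l\ge1/(2k)$. For heavy $l$, let $v_l$ be the empirical distribution of the pool labels at $l$. For other $l$, let $v_l$ be uniform. Let $\nu_N$ put mass $\mu_l$ at $v_l$. Then $\int h\,d\nu_N$ is at least the empirical conditional entropy of the pool.

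Generate $r$ blocks of $b=\lfloor m/r\rfloor$ indices as in Lemma A.2. For heavy $l$, put
$$\hat v_l^u=\frac1{b\mu_l}\sum_{t\in\text{block }u}1\{X_{I_t}=l\}\,\mathbf 1_{Y_{I_t}},$$
and put $\hat v_l^u=v_l$ otherwise. For $i\le r$ and labels $y_1,\dots,y_i$, the statistic
$$\sum_l\mu_l\prod_{u=1}^i\hat v_l^u(y_u)$$
is unbiased, given the multiset, for the moment $\int\prod_{u\le i}p(y_u)\,d\nu_N(p)$.

Apply Lemma A.3 to the part of this statistic that comes from heavy inputs. Given $j\ge1$ arguments, the conditional mean vanishes unless all have the same heavy input $l$. In that case it is at most $\mu_l^{1-j}$. Its second moment is thus at most $\sum_{l\text{ heavy}}\mu_l^{2-j}\le(2k)^{j-1}$. Every moment estimator therefore has variance at most
$$\sigma^2=2^r\max_{1\le j\le r}\frac{(2k)^{j-1}}{b^j},$$
which tends to zero.

Call a law on the simplex *feasible* if each of its moments of degree at most $r$ is within $\sigma\sqrt{rM^r/\alpha}$ of the corresponding estimates. Let $\hat H$ be the maximum of $\int h\,d\nu'$ over feasible $\nu'$, or zero if there is none. Accept $\mathbf y$ when the pool, completed with $\mathbf y$, has empirical conditional entropy at most $\hat H$.

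There are at most $rM^r$ estimates. By Chebyshev's inequality and a union bound, $\nu_N$ is feasible with probability at least $1-\alpha$. This proves (1) under exchangeability.

There are at most $\prod_l(N\mu_l+1)^M\le(1+N/k)^{kM}$ tables of label counts. A table with empirical conditional entropy at most $\hat H$ corresponds to at most $e^{N\hat H}$ labelings. Since $N/n\to1$ and $k/n\to0$, we get $S\le\hat H+o(1)$.

Under the model of the theorem, $\mathbb E\sum_l|\mu_l-1/k|\le\sqrt{k/N}$. In particular, the inputs that are not heavy have vanishing total mass. Also,
$$\mathbb E\sum_{l\text{ heavy}}\mu_l\,|v_l-P(\cdot|l)|\le\sqrt{k/N}.$$
By the law of large numbers, the moments of $\nu_N$ converge in probability to those of $\nu$. So do the estimates, and hence so do the moments of all feasible laws, uniformly. The laws on the simplex form a weakly compact set, and $h$ is continuous. It follows that $\mathbb P(\hat H\le H_r(\nu)+x)\to1$ for every $x>0$.

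**Part 2.** Let $\nu'$ attain $H_r(\nu)$. Condition on the inputs, and suppose that no input occurs more than $r$ times in the labeled sample. The observed labels then have the same law under $\nu$ and $\nu'$, because that law involves only moments of degree at most $r$. The excluded event has probability at most $m^{r+1}/k^r\to0$.

Under $\nu'$, we have $H(P)\to H_r(\nu)$ in probability. Validity and Lemma A.1 give $\mathbb P(S\le H_r(\nu)-x)\le\alpha+o(1)$. The same bound therefore holds under $\nu$.

**Part 3.** Let $h_R$ be the expected entropy of the average of $R$ independent draws from $\nu$. Then $h_R\to H_1(\nu)$, so we can fix $R$ with $h_R>H_1(\nu)-x/2$.

At most $m=o(k)$ inputs occur in the labeled sample. At all other inputs, the posterior vectors are independent with law $\nu$. Hence $H(\bar P)\to h_R$ in probability. Theorem 3.3 with $t=H_1(\nu)-x$ and $w=x/2$ gives $\mathbb P(\mathbf Y\in\Gamma,\ S\le t)\to0$. By validity, $\limsup\mathbb P(S\le t)\le\alpha$. ∎
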